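\documentclass{easychair}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\limp}{\Rightarrow}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\er}[1]{\overline{#1}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\tv}[1]{\langle #1\rangle}
\newcommand{\Sk}{\mathrm{Sk}}
\newcommand{\AC}{\mathrm{AC}}
\newcommand{\HOLi}{\ensuremath{\mathrm{HOL}_\iota}}
\newcommand{\HOLe}{\ensuremath{\mathrm{HOL}_\varepsilon}}

\title{Replacing Choice by Skolemization\\ in Dependently-Typed Higher-Order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Replacing Choice by Skolemization}
\authorrunning{}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The translation of dependently-typed higher-order logic (DHOL) with choice into HOL relies on a target logic with choice at every type. We show that the target logic does not need choice. If a DHOL conjecture is provable with strong or weak choice, then the erased, negated and Skolemized problem is refutable in extensional HOL with only description at the base types. The refutation is polynomial in the size of the derivation and its erasure. We use the existing erasure, with one extra congruence axiom for each type family that is indexed by functions. For simply-typed problems stated without choice terms we also prove the converse, and we show that their proofs need choice only at the types of the problem. If such a problem is second-order, Skolemization suffices without erasure. In general, none of erasure, Skolemization and description can be omitted.
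\end{abstract}

\section{Introduction}

Dependently-typed higher-order logic (DHOL), due to Rothgang, Rabe and Benzm\"uller~\cite{RRB23}, lets the types of Church's higher-order logic (HOL)~\cite{C40} depend on terms. Its problems reach HOL provers through an \emph{erasure}, which forgets the dependencies and records them in partial equivalence relations (PERs). Ranalter, Brown and Kaliszyk~\cite{RBK24} added Hilbert's operator $\eps$ to DHOL, in a strong and a weak variant, and erased both to the choice operator of HOL. They found few external provers that accept this operator, and they name native choice rules as the next step.

How much choice does a complete prover need? The difficulty is that a proof may apply choice to predicates, and at types, that the problem never mentions. Existing calculi therefore provide choice rules or axioms at every type~\cite{BB11,BS13,BBTV23}. The recent calculus of Bentkamp et al.~\cite{BBHW25} drops the choice axiom, but keeps a Skolem constant for extensionality at every function type. In first-order logic, the epsilon theorems~\cite{HB39} remove detours through choice. Their literal analogue fails in HOL, where choice is independent~\cite{A72}. Skolemization with ordinary constants~\cite{A71} is known to prove \emph{some} consequences of choice, and the classical response is to restrict it so that it proves no new ones~\cite{M87,D23}. We show that, after erasure and in the presence of description, it proves \emph{all} of them.

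\textit{Contributions:} We prove that the Skolemized erasure of every problem provable in DHOL with either kind of choice has a refutation in HOL with description, at polynomial cost in the size of the derivation and its erasure (Theorem~\ref{thm:main}). This removes choice from the target logic of the completeness theorem of~\cite{RBK24}. The erasure is unchanged unless a type family is indexed by functions. Our translation never proves more than the erasure does with full choice, and it proves exactly as much if the problem has no choice terms of function type (Theorem~\ref{thm:sound}). To our knowledge the results are new already for simple types. For simply-typed problems without choice terms, they give a sound and complete reduction and a subtype property: choice is needed only at the types of the problem and their components (Theorem~\ref{thm:simple}).

The proof combines several older ideas. The choice-free core of Zermelo's well-ordering argument~\cite{Z04,K97} is applied to several types at once, by nesting fixed points in the manner of Beki\'c~\cite{B84}. Obtaining choice from a well-ordered hierarchy of definable objects goes back to G\"odel~\cite{G40}; see~\cite{V84} for higher-order arithmetic. Here the individuals need not be well-orderable, and the hierarchy must be closed under arbitrary higher-type Skolem functions. The resulting structure need not be extensional. The erasure makes up for this, as does Gandy's relativization~\cite{G56} for simple types. Building an object by recursion against its counterexamples is also the idea behind computational interpretations of countable choice and of forms of Zorn's lemma~\cite{S62,BBC98,P20}.

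Section~\ref{sec:pre} fixes the logics and the erasure. Section~\ref{sec:elim} defines the translation and proves its completeness and relative soundness. Section~\ref{sec:ex} treats simple types and gives example problems that mark the limits of the results.

\section{Preliminaries}\label{sec:pre}

\subsection{DHOL}

Types and terms are given by
\begin{align*}
A,B &::= o \mid a\,t_1\dots t_n \mid \Pi x:A.B\\
t,u &::= x \mid \lambda x:A.t \mid t\,u \mid \bot \mid t\limp u \mid t=_A u \mid \forall x:A.t \mid \eps x:A.t
\end{align*}
where $x$ is a variable or constant. We use the usual classical abbreviations $\neg,\top,\land,\lor,\exists$, and write $A\to B$ for a non-dependent $\Pi$-type. A \emph{theory} $T$ is a finite list of base type declarations $a:\Pi x_1:A_1.\cdots\Pi x_n:A_n.\tp$, constant declarations and axioms. A \emph{context} $\Gamma$ is a finite list of variable declarations and assumptions. Each entry must be well-formed over the preceding ones.

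Figure~\ref{fig:rules} gives the rules. They are those of~\cite{RRB23}, with $\bot$ and $\forall$ primitive as in~\cite{NBK24,RBK24}, and with some derived rules made explicit. As in those papers, judgments are about well-formed expressions. Thus every rule has the presuppositions of its conclusion as tacit premises: the theory, context and types are well-formed, an asserted formula has type $o$, and both sides of an asserted equation have the indicated type. Types may be empty. Any non-emptiness assumptions are written as axioms.

DHOL$_{\eps1}$ (\emph{strong choice}) uses the typing rule $\eps_1$, and DHOL$_{\eps2}$ (\emph{weak choice}) uses $\eps_2$. The last rule of the figure is not listed in~\cite{RBK24}. Allowing it only strengthens our completeness theorem. A \emph{problem} is a pair $(T,F)$ of a well-formed theory and a closed term $F$ of type $o$ over it.

\begin{figure}[t]
\small
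\begin{gather*}
\frac{}{o\;\tp}\qquad
\frac{A\;\tp\quad x:A\vdash B\;\tp}{\Pi x:A.B\;\tp}\qquad
\frac{t_i:A_i[\vec x/\vec t\,]\text{ for all }i}{a\,\vec t\;\tp}\\[2pt]
\frac{}{A\equiv A}\qquad
\frac{A\equiv A'\quad x:A\vdash B\equiv B'}{\Pi x:A.B\equiv\Pi x:A'.B'}\qquad
\frac{t_i=_{A_i[\vec x/\vec t\,]}u_i\text{ for all }i}{a\,\vec t\equiv a\,\vec u}\\[2pt]
\frac{x:A\text{ in }T,\Gamma}{x:A}\qquad
\frac{t:A\quad A\equiv B}{t:B}\qquad
\frac{x:A\vdash t:B}{(\lambda x:A.t):\Pi x:A.B}\qquad
\frac{t:\Pi x:A.B\quad u:A}{t\,u:B[x/u]}\\[2pt]
\frac{}{\bot:o}\qquad
\frac{t:o\quad t\vdash u:o}{(t\limp u):o}\qquad
\frac{t:A\quad u:A}{(t=_Au):o}\qquad
\frac{x:A\vdash t:o}{(\forall x:A.t):o}\\[2pt]
\frac{t\text{ in }T,\Gamma}{t}\qquad
\frac{t\vdash u}{t\limp u}\qquad
\frac{t\limp u\quad t}{u}\qquad
\frac{\neg t\vdash\bot}{t}\qquad
\frac{x:A\vdash t}{\forall x:A.t}\qquad
\frac{\forall x:A.t\quad u:A}{t[x/u]}\\[2pt]
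\frac{t=_ou\quad u}{t}\qquad
\frac{t\vdash u\quad u\vdash t}{t=_ou}\qquad
\frac{p\,\top\quad p\,\bot}{\forall x:o.\,p\,x}\qquad
\frac{}{t=_At}\qquad
\frac{t=_Au}{u=_At}\\[2pt]
\frac{t=_Au\quad u=_Av}{t=_Av}\qquad
\frac{}{(\lambda x:A.t)\,u=_Bt[x/u]}\qquad
\frac{x\text{ not free in }t}{t=_{\Pi x:A.B}\lambda x:A.\,t\,x}\\[2pt]
\frac{t=_{\Pi x:A.B}t'\quad u=_Au'}{t\,u=_{B[x/u]}t'\,u'}\qquad
\frac{A\equiv A'\quad x:A\vdash t=_Bt'}{\lambda x:A.t=_{\Pi x:A.B}\lambda x:A'.t'}\\[2pt]
\frac{x:A\vdash t:o\quad\exists x:A.t}{(\eps x:A.t):A}\,\eps_1\qquad
\frac{x:A\vdash t:o\quad\exists x:A.\top}{(\eps x:A.t):A}\,\eps_2\\[2pt]
\frac{x:A\vdash t:o\quad\exists x:A.t}{t[x/\eps x:A.t]}\qquad
\frac{A\equiv A'\quad x:A\vdash t=_ot'}{(\eps x:A.t)=_A(\eps x:A'.t')}
\end{gather*}
\caption{Rules of DHOL with choice. Only additions to the context are shown, and $a$ is declared as $a:\Pi x_1:A_1.\cdots\Pi x_n:A_n.\tp$.}
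\label{fig:rules}
\end{figure}

\subsection{HOL}

\HOLe{} is the fragment of DHOL$_{\eps2}$ in which base types have no arguments and are non-empty. We write $\sigma,\tau$ for its types. HOL is the same logic without $\eps$. The logic \HOLi{} is HOL with the \emph{description axiom}
\[
\exists \iota:(a\to o)\to a.\ \forall x:a.\ \iota\,(\lambda y:a.\,y=x)=x
\]
for each declared base type $a$. Description at the other types follows by taking $\iota_o=\lambda p.\,p\,\top$ and $\iota_{\sigma\to\tau}=\lambda p\,x.\,\iota_\tau(\lambda y.\,\exists f.\,p\,f\land f\,x=y)$. So \HOLi{} can turn every total and single-valued relation into a function. It does not prove the choice axioms
\[
\AC_\sigma:\qquad \exists c:(\sigma\to o)\to\sigma.\ \forall p\,x.\ p\,x\limp p\,(c\,p).
\]

A \emph{Henkin model} $M$ has non-empty domains $M_\sigma$, where $M_o=\{0,1\}$ and $M_{\sigma\to\tau}$ is a set of functions. Equality is identity, and every term has a value. In a model \emph{with choice}, $\eps$ is interpreted by a choice function in each $M_{(\sigma\to o)\to\sigma}$. We use Henkin's theorem~\cite{H50,BBK04}: a set of sentences is refutable in HOL, \HOLi{} or \HOLe{} exactly if it has no Henkin model, none with description, or none with choice, respectively.

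\subsection{Erasure}

The erasure~\cite{RRB23,RBK24} sends a type $A$ to a simple type $\er A$ and a relation $A^*$ on it:
\begin{align*}
\er o&=o & o^*\,r\,s&=(r=_os)\\
\er{a\,t_1\dots t_n}&=a & (a\,t_1\dots t_n)^*\,r\,s&=a^*\,\er{t_1}\dots\er{t_n}\,r\,s\\
\er{\Pi x:A.B}&=\er A\to\er B & (\Pi x:A.B)^*\,r\,s&=\forall x,y:\er A.\ A^*\,x\,y\limp B^*\,(r\,x)\,(s\,y).
\end{align*}
On terms it commutes with $\lambda$, application, $\bot$ and $\limp$, and
\[
\er{t=_Au}=A^*\,\er t\,\er u,\qquad \er{\forall x:A.t}=\forall x:\er A.\ A^*\,x\,x\limp\er t .
\]
Let $g$ be $A^*\,x\,x\land\er t$. The \emph{strong} erasure of $\eps x:A.t$ is $\eps x:\er A.\,g$. Its \emph{weak} erasure is
\[
\eps z:\er A.\ \big((\exists x.\,g)\land z=\eps x.\,g\big)\lor\big(\neg(\exists x.\,g)\land z=\eps x.\,A^*\,x\,x\big).
\]
The bar always denotes the erasure that matches the typing rule in use. Straightforward inductions show that erasure commutes with substitution and sends well-formed expressions to well-typed ones.

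In a theory, an axiom $t$ becomes $\er t$, and $c:A$ becomes $c:\er A$ with the axiom $A^*\,c\,c$. A base type declaration yields a type $a$, a constant $a^*:\er{A_1}\to\dots\to\er{A_n}\to a\to a\to o$, and the axiom $\forall\vec x\,u\,v.\ a^*\,\vec x\,u\,v\limp u=v$. If some $A_i$ is a $\Pi$-type, we add
\begin{equation}\label{eq:cong}
\forall x_1,y_1.\ A_1^*\,x_1\,y_1\limp\dots\limp\forall x_n,y_n.\ A_n^*\,x_n\,y_n\limp\forall u,v.\ a^*\,\vec x\,u\,v=_oa^*\,\vec y\,u\,v .
\end{equation}
This is our only change to the erasure, and it is unrelated to choice. If $f=_{b\to o}g$, then $a\,f\equiv a\,g$ in DHOL. The erasures of $f$ and $g$, however, may differ outside the domain of $b^*$, and without~\eqref{eq:cong} nothing connects $a^*f$ with $a^*g$.

We write $E(T,F)$ for the set consisting of the axioms of $\er T$ and the sentence $\neg\er F$.

\section{Choice Elimination}\label{sec:elim}

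Consider first the conjecture $\AC_a$ itself. Its negation is consistent with \HOLi. Skolemizing the negation gives constants $P$ and $X$ with
\[
\forall c.\ P\,c\,(X\,c)\land\neg P\,c\,(c\,(P\,c)).
\]
They supply a counterexample to every candidate choice function $c$. Given a well-ordering $R$ of a \emph{subset} of $a$, let $c_R$ map a predicate to its $R$-least element, if there is one. Then $X\,c_R$ lies outside the subset, since otherwise $c_R$ would succeed on $P\,c_R$. So every such well-ordering has a definable proper extension. Lemma~\ref{lem:zermelo} below shows, without choice, that this is impossible. Our task is to make this argument work for an arbitrary consequence of choice, whose Skolem functions have no visible connection with the choices made in its proof.

Call a HOL term \emph{flat} if it contains neither $\lambda$ nor $\eps$. A sentence is \emph{universal} if it is $\forall\vec x.\,s$ with no binder in $s$. The \emph{Skolem form} $\Sk(\Phi)$ of a finite set $\Phi$ of \HOLe{} sentences is obtained in two standard steps.

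\emph{Lifting.} Working from the inside out, replace each $\lambda$-term and $\eps$-term by $k\,\vec y$, where $k$ is a new constant and $\vec y$ lists the free variables of the term. For $\lambda x.s$ add the sentence~\eqref{eq:L}, and for $\eps x.s$ add~\eqref{eq:E1}. For any two lifted terms $\eps x.s$ and $\eps x.s'$ of the same type, possibly the same term, add~\eqref{eq:E2} with $\vec y$ and $\vec y\,'$ renamed apart.
\begin{gather}
\forall\vec y\,x.\ k\,\vec y\,x=s\label{eq:L}\\
\forall\vec y\,x.\ s\limp s[x/k\,\vec y]\label{eq:E1}\\
\forall\vec y\,\vec y\,'.\ (\forall x.\,s=_os')\limp k\,\vec y=k'\,\vec y\,'\label{eq:E2}
\end{gather}
This gives a set $\Phi^\flat$ of flat sentences. Only choice terms that occur in $\Phi$ give rise to \eqref{eq:E1} and~\eqref{eq:E2}.

\emph{Skolemization.} From the inside out, name every quantified formula that occurs within an application or equation by a new predicate, defined by two implications. Then proceed as in first-order logic: replace each essentially existential variable by a new constant applied to the essentially universal variables in whose scope it lies, and move the remaining quantifiers to the front. The result $\Sk(\Phi)$ is a finite set of universal sentences. The new symbols are ordinary constants, without Miller's restrictions~\cite{M87}.

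An \emph{applicative structure} $W$ consists of non-empty sets $W_\sigma$ with $W_o=\{0,1\}$, application maps $W_{\sigma\to\tau}\times W_\sigma\to W_\tau$, and an element for each constant. It need not be extensional. It is just a many-sorted first-order structure, in which flat terms have their evident values, with $=$ read as identity. We use two familiar properties of Skolem forms.
\begin{itemize}
\item[(S1)] An applicative structure that satisfies $\Sk(\Phi)$ satisfies $\Phi^\flat$.
\item[(S2)] A Henkin model of $\Phi$ that satisfies $\AC_\sigma$ for the types $\sigma$ of all bound variables of $\Phi$ expands to a model of $\Sk(\Phi)$.
\end{itemize}
For (S2), interpret each name $k$ of a term $t$ by $\lambda\vec y.\,t$, and define the Skolem functions from the choice functions.

\subsection{Completeness}

\begin{thm}\label{thm:main}
Let $(T,F)$ be a problem such that $F$ is provable from $T$ in DHOL$_{\eps1}$ or DHOL$_{\eps2}$. Then $\Sk(E(T,F))$ is refutable in \HOLi. There is a refutation of size polynomial in the total size of the given derivation, including its tacit premises, and of the erasures of its judgments.
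\end{thm}

The strong erasure increases size at most quadratically. The weak erasure copies subterms, so its size can be exponential in the nesting depth of choice terms.

The proof passes through the following structures. A \emph{choice structure} is an applicative structure with a linear order $<_\sigma$ on each $W_\sigma$ such that:
\begin{description}
\item[\textnormal{(Least)}] every non-empty definable subset of $W_\sigma$ has a least element;
\item[\textnormal{(Code)}] every definable function $g:W_\sigma\to W_\tau$ has a \emph{code}, that is, an $f\in W_{\sigma\to\tau}$ with $f\,d=g(d)$ for all $d$.
\end{description}
Here \emph{definable} means first-order definable with parameters, using application and the orders. Choice structures are thus the models of a many-sorted first-order theory. We first build a choice structure from a model with description. Then we show that erased derivations remain valid in it.

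\subsubsection{Construction of a choice structure}

A \emph{well-ordering in $\sigma$} is a relation $R:\sigma\to\sigma\to o$ that is a reflexive well-ordering of its field $|R|$. The field may be any subset of $\sigma$.

\begin{lem}\label{lem:zermelo}
For all types $\sigma_1,\dots,\sigma_m$, HOL proves the following. Let $G_1,\dots,G_m$ be functions, where $G_i$ maps relations $R_1,\dots,R_m$ on these types to an element of $\sigma_i$. Then there are well-orderings $R_i$ in $\sigma_i$ with $G_i(R_1,\dots,R_m)\in|R_i|$ for all $i$.
\end{lem}

\begin{proof}
The case $m=1$ is Zermelo's argument. Call a well-ordering $R$ a \emph{chain} if each $x\in|R|$ equals $G(R_x)$, where $R_x$ is the restriction of $R$ to the elements strictly below $x$. Given two chains, let $Q$ be the union of their common initial segments. If $Q$ were proper in both, then $G(Q)$ would be the next element of both, giving a larger common initial segment. So one of any two chains is an initial segment of the other, and the union $Z(G)$ of all chains is a chain. We have $G(Z(G))\in|Z(G)|$, since otherwise we could append this element and obtain a longer chain. Note that $Z$ is given by a $\lambda$-term.

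For $m>1$, let $\vec R$ stand for $R_1,\dots,R_{m-1}$ and put $H(\vec R)=Z(\lambda R.\,G_m(\vec R,R))$. Apply the induction hypothesis to the functions $\lambda\vec R.\,G_i(\vec R,H(\vec R))$ for $i<m$. Complete the resulting $\vec R$ by $R_m=H(\vec R)$.
\end{proof}

The lemma does not require the $G_i$ to be monotone. This matters next, because enlarging a structure changes the meaning of its quantifiers.

\begin{lem}\label{lem:hull}
If a finite set $C$ of universal sentences has a Henkin model with description, then it holds in some choice structure.
\end{lem}

\begin{proof}
Let $M$ be the Henkin model. By first-order compactness it suffices to satisfy $C$ together with a finite set $\Delta$ of axioms of choice structures. Let $S$ be a finite set of types that contains $o$ and all types in $C$ and $\Delta$, and contains $\sigma$ and $\tau$ whenever it contains $\sigma\to\tau$. Only the types in $S$ need an interpretation. Fix $e_\sigma\in M_\sigma$ for each $\sigma\in S$. From now on we reason inside $M$.

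Let $\vec R=(R_\sigma)_{\sigma\in S}$ be a tuple of relations. For a first-order formula $\theta$, define the HOL formula $\theta^{\vec R}$ by restricting quantifiers over $\sigma$ to $|R_\sigma|$ and reading $<_\sigma$ as the strict part of $R_\sigma$. Application and constants keep their meaning in $M$. We list finitely many functions $h(\vec R,\vec z)$, called \emph{requirements}:
\begin{itemize}
\item the values $0$ and $1$ and each constant of $C$ and $\Delta$, with $\vec z$ empty;
\item the application $z_1\,z_2$, for each function type in $S$;
\item for each instance of (Code) in $\Delta$, given by a formula $\theta(x,y,\vec z)$ with $x:\sigma$ and $y:\tau$, the following element of type $\sigma\to\tau$: it maps $x$ to the $y\in|R_\tau|$ with $\theta^{\vec R}(x,y,\vec z)$ if there is exactly one, and to $e_\tau$ otherwise.
\end{itemize}
The functions of the last kind exist by description.

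Define $G_\sigma(\vec R)$ as follows. Suppose that all members of $\vec R$ are well-orderings, and that $h(\vec R,\vec z)\notin|R_\sigma|$ for some requirement $h$ with values in $\sigma$ and some $\vec z$ from the fields. Take the first such $h$ in the list and the lexicographically least such $\vec z$, and put $G_\sigma(\vec R)=h(\vec R,\vec z)$. In all other cases put $G_\sigma(\vec R)=e_\sigma$. Again $G_\sigma$ exists by description.

Lemma~\ref{lem:zermelo} gives well-orderings $\vec R$ with $G_\sigma(\vec R)\in|R_\sigma|$ for all $\sigma\in S$. For these, the first case of the definition cannot apply. So the non-empty sets $W_\sigma=|R_\sigma|$ are closed under all requirements. They form an applicative substructure of $M$, which satisfies $C$ because $C$ is universal. A formula $\theta$ holds in $W$ exactly if $\theta^{\vec R}$ holds in $M$. The instances of (Code) in $\Delta$ therefore hold by the third kind of requirement. Those of (Least) hold because $\theta^{\vec R}$ defines a predicate in $M$, where each $R_\sigma$ is a well-ordering.
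\end{proof}

\subsubsection{Values of terms}

Let $\Phi$ be a finite set of \HOLe{} sentences, and let $W$ be a choice structure that satisfies $\Phi^\flat$. For definable $P\subseteq W_\sigma$ we define $\chi(P)\in W_\sigma$. If $P$ is the set defined by the body $s$ of a lifted term $\eps x.s$ for some values of $\vec y$, let $\chi(P)=k\,\vec y$. Otherwise let $\chi(P)$ be the least element of $P$, or of $W_\sigma$ if $P$ is empty. This is unambiguous by~\eqref{eq:E2}, and $\chi(P)\in P$ for non-empty $P$ by~\eqref{eq:E1}. There are finitely many lifted terms, so $\chi(P)$ is definable uniformly in the parameters of $P$.

A function can have many codes, and a lifted $\lambda$-term may denote any one of them. We therefore allow a term to have several \emph{values} under an assignment $\rho$.
\begin{itemize}
\item Variables, constants and $\bot$ have their usual value.
\item The values of $t\,u$, $t\limp u$ and $t=u$ are obtained by applying the corresponding operation to any value of $t$ and any value of $u$.
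\item $f$ is a value of $\lambda x.t$ if, for every $d$, the element $f\,d$ is a value of $t$ under $\rho[x\mapsto d]$.
\item Each value $f$ of $\lambda x.t$ gives the value $\min_d f\,d$ of $\forall x.t$ and the value $\chi(\{d\mid f\,d=1\})$ of $\eps x.t$.
\end{itemize}
The \emph{canonical value} $\sem t_\rho$ is obtained by always taking the least code. By induction on $t$, it exists, is a value, and is a definable function of the free variables. The last fact allows (Code) and (Least) to be used at each binder. The least code depends only on the function coded, so another induction gives
\begin{equation}\label{eq:subst}
\sem{t[x/u]}_\rho=\sem t_{\rho[x\mapsto\sem u_\rho]},
\end{equation}
and likewise for simultaneous substitution. A flat term has only its ordinary value.

\begin{lem}\label{lem:lift}
Every sentence of $\Phi$ has $1$ among its values.
\end{lem}

\begin{proof}
We show by induction that for each occurrence of a subterm $t$, the value of its lifted form $t^\flat$ is a value of $t$. For $\lambda x.s$ this follows from~\eqref{eq:L}. For $\forall x.s$ and $\eps x.s$, any code of the function defined by $s^\flat$ is a value of $\lambda x.s$. The claim then follows from the last clause above and the definition of $\chi$. The other cases are immediate.
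\end{proof}

\subsubsection{Proof of completeness for both erasures}

We now show that a well-formed erased formula cannot tell the different codes apart. For a DHOL term $t$ we write $\sem t_\rho$ for $\sem{\er t}_\rho$. For a type $A$, let $\sem A_\rho$ be the set of pairs $(d,e)$ with $\sem{A^*\,u\,v}_{\rho[u\mapsto d,v\mapsto e]}=1$, where $u,v$ are fresh. By~\eqref{eq:subst},
\begin{equation}\label{eq:pi}
(f,g)\in\sem{\Pi x:A.B}_\rho\iff (f\,d,g\,e)\in B_d\text{ for all }(d,e)\in\sem A_\rho,
\end{equation}
where $B_d$ abbreviates $\sem B_{\rho[x\mapsto d]}$.

Write $\rho\sim_\Gamma\rho'$ if $\sem s_\rho=1$ for each assumption $s$ of $\Gamma$, and both $(\rho x,\rho x)$ and $(\rho x,\rho'x)$ lie in $\sem A_\rho$ for each $x:A$ in $\Gamma$. This implies $\rho\sim_\Gamma\rho$. Say that $v$ \emph{matches} $d$ in a relation $R$ if $v=d$ or $(d,v)\in R$. We write $\tv\varphi\in\{0,1\}$ for the truth value of a statement $\varphi$.

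\begin{lem}\label{lem:fund}
Suppose that every axiom of $\er T$ has $1$ among its values, and let $\rho\sim_\Gamma\rho'$.
\begin{itemize}
\item[(a)] If $\Gamma\vdash A\;\tp$, then $\sem A_\rho$ is a PER. If, under $\rho'$, all values of the HOL terms $r$ and $s$ match $d$ and $e$, respectively, in $\sem A_\rho$, then the only value of $A^*\,r\,s$ under $\rho'$ is $\tv{(d,e)\in\sem A_\rho}$.
\item[(b)] If $\Gamma\vdash A\equiv B$, then $\sem A_\rho=\sem B_\rho$.
\item[(c)] If $\Gamma\vdash t:A$, then $(\sem t_\rho,v)\in\sem A_\rho$ for every value $v$ of $\er t$ under $\rho'$.
\item[(d)] If $\Gamma\vdash t$, then $\sem t_\rho=1$.
\end{itemize}
\end{lem}

\begin{proof}
Taking fresh variables for $r,s$ in (a) gives $\sem A_\rho=\sem A_{\rho'}$. At type $o$, (c) says that $\sem t_\rho$ is the only value. We use induction on the length of $T$ and, for fixed $T$, on derivations.

\emph{Declarations.} Apply the lemma to the part of $T$ that precedes a declaration. For a constant $c:A$, part (a) and the axiom $A^*\,c\,c$ give $(c,c)\in\sem A$. For an axiom $t$, part (c) gives $\sem t=1$. For a base type $a$, every $a^*\vec d$ defines a subset of the identity, and
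\begin{equation}\label{eq:index}
\text{if }(d_i,e_i)\in\sem{A_i}_{[\vec x\mapsto\vec d]}\text{ for all }i,\text{ then }a^*\vec d\text{ and }a^*\vec e\text{ define the same relation.}
\end{equation}
Indeed, if no $A_i$ is a $\Pi$-type, then $\vec d=\vec e$. Otherwise instantiate~\eqref{eq:cong}. By (a), each of its premises in turn has only the value $1$, so its flat conclusion holds.

\emph{Type formation.} The case of $o$ is immediate. For $a\,\vec t$, let $d_i=\sem{t_i}_\rho$, and let $e_i$ be any value of $\er{t_i}$ under $\rho'$. By (c), \eqref{eq:subst} and~\eqref{eq:index}, $a^*\vec e$ defines $\sem{a\,\vec t\,}_\rho$. This is a subset of the identity. Hence it is a PER in which matching is equality, and (a) follows.

For $\Pi x:A.B$, the induction hypothesis shows that $B_d$ is a PER and $B_d=B_e$ whenever $(d,e)\in\sem A_\rho$. Symmetry then follows from~\eqref{eq:pi} using the pair $(e,d)$, and transitivity using $(d,d)$ and $(d,e)$. Now let the values of $r,s$ match $f,g$, and consider
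\[
A^*\,x\,y\limp B^*\,(r\,x)\,(s\,y)\qquad\text{under }\rho''=\rho'[x\mapsto d,y\mapsto e].
\]
The premise has only the value $\tv{(d,e)\in\sem A_\rho}$. If this is $0$, the implication has only the value $1$. If it is $1$, then $\rho[x\mapsto d]\sim_{\Gamma,x:A}\rho''$. The values of $r\,x$ match $f\,d$ in $B_d$, and those of $s\,y$ match $g\,e$ in $B_e=B_d$. So the conclusion has only the value $\tv{(f\,d,g\,e)\in B_d}$. With~\eqref{eq:pi} this proves (a).

\emph{Type equality.} Use (d) and~\eqref{eq:index} for base types, and (b) and~\eqref{eq:pi} for $\Pi$-types.

\emph{Typing.} Variables and constants have been dealt with, and conversion follows from (b). Application follows from \eqref{eq:pi} and~\eqref{eq:subst}. For $\lambda x:A.t$, let $f$ be a value under $\rho'$ and let $(d,e)\in\sem A_\rho$. Then $\rho[x\mapsto d]\sim_{\Gamma,x:A}\rho'[x\mapsto e]$, and $f\,e$ is a value of $\er t$ under the second assignment. Thus $(\sem t_{\rho[x\mapsto d]},f\,e)\in B_d$, as~\eqref{eq:pi} requires. The case of $\bot$ is trivial. In $t\limp u$, the premise has only the value $\sem t_\rho$. If this is $0$ we are done. Otherwise $\rho\sim_{\Gamma,t}\rho'$, and the induction hypothesis applies to $u$. For $t=_Au$, parts (c) and (a) show that the only value, under $\rho'$ or $\rho$, is $\tv{(\sem t_\rho,\sem u_\rho)\in\sem A_\rho}$.

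\emph{Quantifiers and choice.} Given the premise $\Gamma,x:A\vdash t:o$, put
\[
D=\{d\mid(d,d)\in\sem A_\rho\},\qquad P=\{d\in D\mid\sem t_{\rho[x\mapsto d]}=1\}.
\]
Under $\rho'[x\mapsto d]$, the guard $A^*\,x\,x$ has only the value $\tv{d\in D}$ by (a). If $d\in D$, then $\er t$ has only the value $\tv{d\in P}$ by (c). Consequently, under both $\rho'$ and $\rho$:
\begin{itemize}
\item the erasure of $\forall x:A.t$ has only the value $\tv{P=D}$;
\item the strong erasure of $\eps x:A.t$ has only the value $\chi(P)$;
\item its weak erasure has only the value $\chi(P)$ if $P\ne\emptyset$, and only $\chi(D)$ otherwise, because $\chi$ maps a singleton to its element.
\end{itemize}
The first item justifies the typing, introduction and elimination rules for $\forall$, the last with (c) and~\eqref{eq:subst}. By (d), the second premise of $\eps_1$ gives $P\neq\emptyset$, and that of $\eps_2$ gives $D\ne\emptyset$. In both cases the value of the choice term lies in $D$, which is (c). If $P\ne\emptyset$ it lies in $P$, so $\sem{t[x/\eps x:A.t]}_\rho=1$ by~\eqref{eq:subst}. The value depends only on $D$ and $P$, which justifies congruence for $\eps$.

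\emph{Remaining proof rules.} Axioms and assumptions have canonical value $1$. The rules for $\limp$, $\bot$ and $o$ hold because $W_o=\{0,1\}$. Reflexivity follows from (c), symmetry and transitivity from (a), and congruence for application from~\eqref{eq:pi}. For congruence for $\lambda$, let $(d,e)\in\sem A_\rho$. The PER $B_d$ relates $\sem t_{\rho[x\mapsto d]}$ to $\sem{t'}_{\rho[x\mapsto d]}$ by (d), and the latter to $\sem{t'}_{\rho[x\mapsto e]}$ by (c). The two sides of $\beta$ have the same canonical value, which is related to itself by (c). The two sides of $\eta$ code the same function, so (c) and~\eqref{eq:pi} apply.
\end{proof}

To prove the first claim of Theorem~\ref{thm:main}, let $E=E(T,F)$ and suppose that $\Sk(E)$ is not refutable in \HOLi. Then it has a Henkin model with description. By Lemma~\ref{lem:hull} and (S1), some choice structure satisfies $E^\flat$. By Lemma~\ref{lem:lift}, the axioms of $\er T$ and $\neg\er F$ all have $1$ among their values. But $F$ is provable, so the only value of $\er F$ is $1$ by Lemma~\ref{lem:fund}(c,d). This is a contradiction.

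\subsubsection{Proof of the size bound}

We count proofs as sequences of judgments. Lifting and Skolemization have polynomial output, and the implications in (S1) have first-order proofs of polynomial size.

We first turn Lemmas~\ref{lem:lift} and~\ref{lem:fund} into a first-order refutation of $\Sk(E)$ from the axioms of choice structures. For a fixed term $t$, the statement ``$v$ is a value of $t$'' is a first-order formula in $v$ and the free variables of $t$. It has polynomial size, because each defining clause mentions each immediate subterm once and the definition of $\chi$ has polynomial size. For canonical values we add, at each $\lambda$, that no smaller element codes the same function. Each instance of~\eqref{eq:subst}, of the basic properties of canonical values, and of the claims in the two lemmas is thus a first-order sentence of polynomial size, with lists of variables in place of $\rho$ and $\rho'$.

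Only polynomially many instances are used. The inductions run over the judgments of the derivation and their subexpressions. In (a), the terms $r$ and $s$ are always variables, constants or erased terms of the derivation, applied to a list of fresh variables. Each induction step derives its sentence from earlier ones by a fixed argument, repeated for the entries of a context or a list of indices. So the first-order refutation has polynomial size.

Let $\Delta$ consist of the axioms of choice structures that this refutation uses. The construction in Lemma~\ref{lem:hull} for $\Delta$ is an argument in \HOLi{} with polynomially many types and requirements. Introduce the description operators, the requirements and the $G_\sigma$ as variables by existential elimination, so that their definitions are never nested. Lemma~\ref{lem:zermelo} for $m$ types takes $m$ instances of Zermelo's argument, each followed by one instantiation of the preceding statement. We obtain a proof of polynomial size that some $\vec R$ has non-empty fields, closed under application and the constants, and satisfies $\theta^{\vec R}$ for all $\theta\in\Delta\cup\Sk(E)$. Finally, relativize the first-order refutation to $\vec R$. This adds, for each term used as an instance, a proof from the closure properties that it lies in the field. The result is a refutation in \HOLi{} of polynomial size. \qed

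\subsection{Soundness}

We compare our translation with the one of~\cite{RBK24}, whose target has choice at all types. Whether the erasure itself reflects DHOL provability is a separate question, on which nothing here depends.

\begin{thm}\label{thm:sound}
Let $(T,F)$ be a problem. If $\Sk(E(T,F))$ is refutable in \HOLi, or even in \HOLe, then $\er F$ is provable from $\er T$ in \HOLe. Conversely, if $\er F$ is so provable and no choice term in the problem has a $\Pi$-type, then $\Sk(E(T,F))$ is refutable in \HOLi.
\end{thm}

\begin{proof}
The first claim follows from (S2). For the converse, suppose that $\Sk(E)$ is not refutable in \HOLi. As before we get a choice structure $W$ to which Lemma~\ref{lem:fund} applies, and $\sem F=0$. We find a Henkin model of $E$ with choice inside $W$.

Let $\nu$ be the identity on $W_o$ and each $W_a$. For $f\in W_{\sigma\to\tau}$, let $\nu f$ be the least code of $d\mapsto\nu(f\,(\nu d))$. By induction on types, $\nu$ is definable and idempotent. Let $N_\sigma$ be its set of fixed points. For $f\in N_{\sigma\to\tau}$ we have $f\,d=f\,(\nu d)\in N_\tau$, and two members of $N_{\sigma\to\tau}$ that agree on $N_\sigma$ are equal. Every definable $g:N_\sigma\to N_\tau$ is represented in $N_{\sigma\to\tau}$ by the least code of $g\circ\nu$. So $N$ is a Henkin model, up to isomorphism. Interpret each constant $c$ by $\nu c$, and interpret $\eps$ by the choice functions $P\mapsto\nu(\chi(P))$. The element $\nu a^*$ agrees with $a^*$ on full argument lists from $N$.

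For every well-formed type $A$ and $\rho\sim_\Gamma\rho$,
\begin{equation}\label{eq:nu}
(d,e)\in\sem A_\rho\quad\text{implies}\quad(d,\nu e)\in\sem A_\rho .
\end{equation}
This is trivial unless $A$ is a $\Pi$-type. In that case it follows from~\eqref{eq:pi} by applying the induction hypothesis first to the argument and then to the result.

Now let $\rho\sim_\Gamma\rho'$, where $\rho'$ takes values in $N$. For types $\Gamma\vdash A\;\tp$ and terms $\Gamma\vdash t:B$ such that $A$ and $t$ contain no choice term of $\Pi$-type, we claim
\[
\sem A^N_{\rho'}=\sem A_\rho\cap N_{\er A}^2,\qquad(\sem t_\rho,\sem t^N_{\rho'})\in\sem B_\rho ,
\]
where the superscript denotes evaluation in $N$. The proof is by induction on derivations. Base types use~\eqref{eq:index}. For $\Pi$-types and $f,g$ in $N$, it suffices to test~\eqref{eq:pi} on arguments from $N$: by~\eqref{eq:nu} we may replace $(d,e)$ by $(\nu d,\nu e)$, and this changes neither $f\,d$, $g\,e$ nor $B_d$. Constants use~\eqref{eq:nu}. So does abstraction, whose value in $N$ maps $e$ to the value of the body at $\nu e$. For $\forall$, each $d\in D$ is related to $\nu d\in D\cap N$, and the canonical value of the body at $d$ equals its value in $N$ at $\nu d$. For a choice term, $N$ and $W$ have the same domain at its type. The sets $D$ and $P$ are the same in both, so its value in $N$ is its canonical value. The remaining cases are as in Lemma~\ref{lem:fund}.

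By the claim, $N$ satisfies $\neg\er F$ and the erased axioms of $T$. It satisfies the axioms $A^*\,c\,c$ by~\eqref{eq:nu}, the axioms~\eqref{eq:cong} by~\eqref{eq:index}, and the other axiom for $a^*$ because $W$ does. Hence $\er F$ is not provable from $\er T$ in \HOLe.
\end{proof}

\section{Simply-Typed Problems and Results}\label{sec:ex}

Call a problem \emph{simple} if it is $\eps$-free, its base types have no arguments, and it has the axiom $\exists x:a.\top$ for each base type $a$. Every \HOLe{} problem can be made simple by replacing $\eps$, at each type where it occurs, by a constant axiomatized as a choice function. Proofs of a simple problem may use $\eps$ freely.

The \emph{types of the problem} are those of its constants, bound variables and subterms, together with their components. The \emph{level} of a type is given by $\ell(o)=\ell(a)=0$ and $\ell(\sigma\to\tau)=\max(\ell(\sigma)+1,\ell(\tau))$. Second-order problems are those whose types have level at most $1$. The \emph{plain Skolem form} of a simple problem is the Skolem form of its axioms and $\neg F$, without erasure, after equations between functions have been unfolded pointwise.

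\begin{thm}\label{thm:simple}
Let $(T,F)$ be a simple problem whose types have level at most $n\geq1$. The following are equivalent.
\begin{enumerate}
\item $F$ is provable from $T$ in \HOLe.
\item $\Sk(E(T,F))$ is refutable in \HOLi.
\item $F$ is provable in HOL from $T$ and the axioms $\AC_\sigma$ for the types $\sigma$ of the problem.
\item The plain Skolem form is refutable in \HOLi{} with the axioms $\AC_\sigma$ for those types $\sigma$ of the problem that have level at most $n-2$.
\end{enumerate}
In particular, a second-order simple problem is provable with choice exactly if its plain Skolem form is refutable in \HOLi.
\end{thm}

\begin{proof}
Theorem~\ref{thm:main} gives $1\Rightarrow2$, and $3\Rightarrow1$ is clear. Property (S2) gives $4\Rightarrow1$.

For $2\Rightarrow3$, take a Henkin model of $T$, $\neg F$ and the listed choice axioms. It has description, since the base types are types of the problem. Interpret each $a^*$ as equality. By extensionality every $\sigma^*$ is equality, so the model satisfies $E(T,F)$. All bound variables of $E(T,F)$ have types of the problem. By (S2) the model expands to one of $\Sk(E(T,F))$, contrary to 2.

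For $1\Rightarrow4$, we may assume that the equations of the problem have already been unfolded. Take a Henkin model, with description, of the plain Skolem form and the listed choice axioms. If $\sigma\to\tau$ is a type of the problem of level at most $n-1$, then $\AC_\sigma$ holds. So the model can interpret new constants $\delta$, one for each such type, and $a^*$ satisfying
\[
\forall f\,g.\ f\,(\delta\,f\,g)=g\,(\delta\,f\,g)\limp f=g,\qquad\forall u\,v.\ a^*\,u\,v=_o(u=v).
\]
Apply Lemma~\ref{lem:hull} to the plain Skolem form together with these universal sentences. In the resulting choice structure, induction on the types $\sigma$ of the problem shows that $\sem\sigma$ is the identity if $\ell(\sigma)\le n-1$, and is reflexive in any case. Hence all guards $\sigma^*\,x\,x$ and the axioms generated by declarations are true. It follows that each axiom, and $\neg F$, has the same values as its erasure. One of these values is $1$, by (S1) and Lemma~\ref{lem:lift}. By Lemma~\ref{lem:fund}, $F$ is not provable.
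\end{proof}

The first problem below illustrates Theorem~\ref{thm:main} for dependent types. The other two show that each ingredient of the theorem is needed.

\begin{itemize}
\item \texttt{family\_choice} declares $b:\tp$ and $a:\Pi i:b.\tp$, with the axiom $\forall i:b.\,\exists x:a\,i.\top$. The conjecture is
\[
\exists c:(\Pi i:b.\,(a\,i\to o)\to a\,i).\ \forall i\,p\,x.\ p\,x\limp p\,(c\,i\,p).
\]
Weak choice provides the witness $\lambda i\,p.\,\eps x:a\,i.\,p\,x$. The problem is $\eps$-free, so its Skolem form contains no instance of \eqref{eq:E1} or~\eqref{eq:E2}. It is nevertheless refutable in \HOLi.

\item \texttt{hidden\_witness} has non-empty base types $a,b$ and constants $r:b\to a\to o$, $e:a\to o$ and $Q:(a\to o)\to o$. The axioms are $\forall x.\,\neg e\,x$, $\neg Q\,e$ and $\forall i.\,Q\,(r\,i)$. The conjecture is $\exists f.\,\forall i.\,r\,i\,(f\,i)$. By extensionality each $r\,i$ is non-empty, so the conjecture follows by choice. The plain Skolem form of its negation is $\forall f.\,\neg r\,(k\,f)\,(f\,(k\,f))$.

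There is a model of set theory with atoms in which a countable family $(r_i)_{i\in\omega}$ of pairs has no choice function~\cite[Chapter~4]{J73}. In it, take the full type structure over $b=\omega$ and $a=\bigcup_ir_i$. This is a Henkin model with description. Let $e$ be empty, let $Q$ express non-emptiness, and let $k\,f$ be the least $i$ with $f\,i\notin r_i$. The plain Skolem form is satisfied. Thus \emph{erasure cannot be omitted} at level $2$. Reading $a^*$ and $b^*$ as equality, the same model satisfies $E(T,F)$. Thus \emph{Skolemization cannot be omitted} either.

\item \texttt{if\_then\_else} has constants $c,d:a$ and the conjecture $\exists f:o\to a.\ f\,\top=c\land f\,\bot=d$, which is provable with choice. Equip $M_a=\{c,d\}$ with the identity relation and $M_o$ with the total relation. Let $M_{\sigma\to\tau}$ consist of the relation-preserving functions, related pointwise. Sets with equivalence relations form a cartesian closed category, and the relation is total at every type ending in $o$. So all $\lambda$-terms and logical operations have values, and $M$ is a Henkin model. Every $f\in M_{o\to a}$ is constant. With $a^*$ read as equality and arbitrary Skolem functions, $M$ satisfies $\Sk(E(T,F))$. Thus \emph{description cannot be omitted}; compare~\cite{A72}.
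\end{itemize}

\section{Conclusion}

Choice in proofs, whether strong or weak, can be traded for a transformation of the problem. After erasure and Skolemization, any prover that is complete for extensional HOL with description finds every theorem of DHOL with choice. For simple problems the transformation is also sound, and choice at types outside the problem is never needed. The refutations we construct are short, but they use lemmas and instantiate variables with functions defined from well-orderings. We have not run experiments and make no claim that such refutations are easy to find. Native choice rules may well remain useful for proof search, although completeness does not require them.

\end{document}
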